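# What Offline Data Is Worth When the Latent Subspace Cannot Be Identified

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear latent contextual bandit, users' reward parameters lie in an unknown $k$-dimensional subspace of $\mathbb R^d$, and logs of past users serve to speed up learning for a new one. Kausik, Tan and Tewari (2024) showed that dependent or confounded logs can leave this subspace unidentifiable, and assumed such logs away. We ask how much regret they can still save. Let $\lambda$ be the coverage of the logs. First, when the steps of a trajectory are arbitrarily dependent but unconfounded, we give a polynomial-time algorithm that finds a space of dimension $O(k/\lambda)$ nearly containing the latent subspace. With enough logs, the minimax regret is $\tilde\Theta(k\sqrt T/\lambda)$. Second, under arbitrary confounding by the latent state, we show that the plausible reward parameters have metric entropy $\tilde O(k^2/\lambda)$. The minimax regret with $K$ actions per round is then $\tilde\Theta(k\sqrt{KT/\lambda})$, so a factor $\sqrt K$ is unavoidable even though rewards are linear. Finally, with large action sets, confounding can force regret exponential in $k$, even when every latent state is exposed to every feature direction.

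## 1 Introduction

A recommender or a clinic usually holds short records of many past users before it meets a new one. Kausik et al. (2024) model this by a linear bandit whose parameter varies across users within a low-dimensional subspace. Their algorithm SOLD estimates the subspace offline, which lowers online regret from $d\sqrt T$ to about $k\sqrt T$.

SOLD needs contexts that are independent across steps, and contexts and actions that are independent of the user's latent state. Observational logs rarely comply. A session stays within one product category, and patients receive treatments suited to their condition. Lemma 1 of Kausik et al. says that under such dependence, orthogonal subspaces can generate identical logs.

However, an online learner does not need to identify the subspace. It only needs a small set of parameters to search. This suggests our question: *when the logs cannot identify the latent subspace, how much of the dimension reduction survives?* We know of no earlier guarantee in this regime that improves on discarding the logs.

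The table gives our answer. It shows minimax regret up to logarithmic factors, for large $d$ and $T$ and enough offline data. The last two rows are new.

| Offline logs | $K$ actions per round | Unrestricted actions |
|---|---|---|
| Subspace identified | $\sqrt{kT}$ | $k\sqrt T$ |
| Dependent, unconfounded | $\sqrt{kT/\lambda}$ | $k\sqrt T/\lambda$ |
| Confounded | $k\sqrt{KT/\lambda}$, for $K\le 2^{k/6}$ | at least $2^{k/2}\sqrt T$ |

Our contributions are as follows.

- **Tractable method for dependent logs:** MOLD solves two convex programs and returns a *superspace* of dimension $\lceil 4k/\lambda\rceil$ (Theorems 1 and 2).
- **Method for confounded logs:** COLD returns a list of $\exp(\tilde O(k^2/\lambda))$ parameters, one of which is close to the new user's (Theorem 3).
- **Matching lower bounds:** Both leading terms are optimal. With $N$ logged users, our bounds have a second term $T(d/N)^{1/4}$, whose dependence on $T,d,N$ cannot be improved for unrestricted actions (Theorems 4 and 5).
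- **An exponential separation:** Under confounding no small superspace need exist, even under overlap (Theorem 6).

**Related work.** Our work draws on three areas.

- **Latent bandits and shared subspaces.** Kausik et al. (2024) is the closest work, and Hong et al. (2020) treat finitely many latent states. Tripuraneni et al. (2021), Cai et al. (2026) and Liu et al. (2026) estimate shared representations under conditions that make them recoverable. We impose no such condition.
- **Partial identification.** Tennenholtz et al. (2020) turn confounded logs of a single linear bandit into linear constraints. Pimentel-Alarcón et al. (2014) characterize when coordinate projections identify a generic subspace. Hazan et al. (2022) complete only those matrix entries that the data supports. Returning a larger object when the true one is ambiguous also underlies list-decodable subspace recovery (Bakshi and Kothari, 2021).
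- **Techniques we borrow.** Maximum-determinant completion is classical (Grone et al., 1984). The matrix $\Omega$ in Appendix A is a form of the stress matrix of rigidity theory (Connelly, 1982; Singer and Cucuringu, 2010). Our entropy bound combines the Kaczmarz contraction (Strohmer and Vershynin, 2009) with sample compression (Littlestone and Warmuth, 1986). The online algorithms and testing arguments are standard. What is new is the size of the set that the logs leave unresolved, and the instances that attain it.

## 2 Linear Latent Bandits With Arbitrary Logs

We write $d,k$ for the dimensions $d_A,d_K$ of Kausik et al.

**Definition 1.** An *instance* consists of a joint law for $(X,\beta)$ and an online parameter $\beta_\star$. The design $X\in\mathbb R^{H\times d}$ lists the features of one trajectory, and its rows have norm at most $1$. We require that $\|\beta\|,\|\beta_\star\|\le1$, that $\Sigma=\mathbb E[\beta\beta^\top]$ has rank between $1$ and $k$, and that $\beta_\star$ lies in the *latent subspace* $\operatorname{range}(\Sigma)$.

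Offline, $N\ge2$ independent pairs $(X_n,\beta_n)$ are drawn. The learner sees $X_n$ and $R_n=X_n\beta_n+\epsilon_n$, where $\epsilon_n\sim\mathcal N(0,I)$ is independent of everything else.

Online, in each of $T\ge2$ rounds, the learner sees a finite subset $\Phi_t$ of the unit ball, with the sequence of sets fixed in advance. It picks $\phi_t\in\Phi_t$ and receives $\phi_t^\top\beta_\star$ plus standard Gaussian noise. The regret is
$$\operatorname{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{\phi\in\Phi_t}\phi^\top\beta_\star-\phi_t^\top\beta_\star\Big).$$

We call the logs *dependent* if $X$ is independent of $\beta$, with no restriction on the joint law of its rows. We call them *confounded* if the law of $(X,\beta)$ is unrestricted. These classes cover, respectively, the first condition and all three conditions in Lemma 1 of Kausik et al.

As in their work, we measure what a trajectory observes by $D=I-(I+X^\top X)^{-1}$.

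**Assumption 1 (Coverage).** For known $\lambda\in(0,1]$ and $\rho\ge1$,
$$\mathbb E\|D^{1/2}A\beta\|^2\ge\lambda\,\mathbb E\|A\beta\|^2\qquad\text{for all }A\in\mathbb R^{d\times d}.\tag{1}$$
Moreover, $\beta\beta^\top\preceq\rho^2\Sigma$ almost surely, and $\beta_\star\beta_\star^\top\preceq\rho^2\Sigma$.

For dependent logs, (1) says exactly that $\mathbb E D\succeq\lambda I$. This is the action coverage $\lambda_A$ of Kausik et al., computed on whole trajectories. Their latent coverage $\lambda_\theta$ gives $\rho^2=1/\lambda_\theta$. For confounded logs, (1) follows from *overlap*, meaning $\mathbb E[D\mid\beta]\succeq\lambda I$.

**Why coverage must be joint.** Suppose half the users have $\beta=\pm e_1$ and $X=I$. The others have $\beta=\pm v$ for a unit vector $v\perp e_1$, and are observed only along $e_1$. Then $\mathbb ED\succeq I/4$, but the logs carry no information about $v$. So marginal coverage is not enough under confounding.

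**Additional notation.** We write $\operatorname{avg}$ for $\frac1N\sum_n$, and $c,C,C_0$ for universal constants, with $C_0$ sufficiently large. The notation $\tilde O$ hides powers of $\log(NTdK/\lambda)$. We take $\delta\le1/2$.

Put $Z_n=D_n^{1/2}$, so $0\preceq Z_n\preceq I$. With $B=X_n^\top X_n$, the vector $((B+B^2)^\dagger)^{1/2}X_n^\top R_n$ equals $Z_n\beta_n$ plus Gaussian noise of known covariance $(B+B^2)^\dagger B\preceq I$. By adding independent Gaussian noise, the learner obtains
$$y_n=Z_n\beta_n+\xi_n,\qquad \xi_n\sim\mathcal N(0,I_d)\text{ independent of }(X_n,\beta_n).$$

## 3 Estimating Latent Superspaces Offline

**Why should a small superspace exist?** Consider dependent logs with $N=\infty$. They reveal $Z\Sigma Z$ for almost every design. Let $S\succeq0$ be any matrix with $ZSZ=Z\Sigma Z$ almost surely, and let $\Pi$ project onto its range. Then $Z\Pi Z$ has rank at most $k$ and norm at most $1$, so
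$$\lambda\operatorname{rank}(S)\le\mathbb E\operatorname{tr}(Z\Pi Z)\le k.$$
Thus *every* solution has rank at most $k/\lambda$. The solutions form a convex set, so the range of a solution of largest rank contains the range of every solution, including $\Sigma$.

We should therefore seek the fit of *highest* rank. Algorithm 1 does this stably by maximizing a determinant.

> **Algorithm 1: Maximum-determinant superspace from Offline Latent bandit Data (MOLD)**
>
> 1. **Set** $r=\lceil4k/\lambda\rceil$, $\nu=C_0\sqrt{dr\log(N/\delta)/N}$, $\zeta=\sqrt k\,\nu/\lambda$ and $\eta=124k\nu/\lambda^2$. If $r\ge d$, return $\mathbb R^d$.
> 2. **Form** $Y_n=y_ny_n^\top-I$, $\bar D=\operatorname{avg}D_n$ and $\mathcal L(S)=\operatorname{avg}\|Y_n-Z_nSZ_n\|_F^2$.
> 3. **Compute** $\hat\ell\in[\min_{\mathcal S}\mathcal L,\ \min_{\mathcal S}\mathcal L+\zeta^2]$, where
> $$\mathcal S=\{S\succeq0:\ \operatorname{tr}S\le1,\ \langle\bar D,S\rangle\le\operatorname{avg}\operatorname{tr}Y_n+\nu\}.$$
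> If $\mathcal S$ is empty, return any $r$-dimensional space.
> 4. **Find** $\hat S$ maximizing $\log\det(S+\eta I)$ to additive error $1$ over
> $$\mathcal C=\{S\in\mathcal S:\mathcal L(S)\le\hat\ell+200\zeta^2\}.$$
> 5. **Return** the span $\hat W$ of the top $r$ eigenvectors of $\hat S$.

**Theorem 1 (Superspace Recovery).** *For dependent logs under Assumption 1, MOLD runs in polynomial time and, with probability at least $1-\delta$,*
$$\operatorname{dist}(\beta_\star,\hat W)\le\Delta_{\rm off}:=C\rho\,\frac{k^{5/4}}{\lambda^{7/4}}\Big(\frac{d\log(N/\delta)}N\Big)^{1/4}.$$

Projecting features onto $\hat W$ gives a linear bandit of dimension at most $r$ with misspecification $\Delta_{\rm off}$.

**Theorem 2 (Regret with Dependent Logs).** *In the setting of Theorem 1, a polynomial-time learner has*
$$\operatorname{Reg}_T=\tilde O\Big(\frac k\lambda\sqrt T+\rho\,\frac{k^{7/4}}{\lambda^{9/4}}\,T\Big(\frac dN\Big)^{1/4}\Big).$$
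*If $|\Phi_t|\le K$ for all $t$, the first term can be replaced by $\sqrt{kT/\lambda}$.*

## 4 Confounded Logs Leave Few Candidates

Under confounding, $\mathbb E[\beta\beta^\top\mid X]$ varies with $X$, so no single matrix $S$ need explain the logs. We instead keep every model that fits the logs *and would itself satisfy coverage*.

Let $\mathcal V$ be a $1/N$-net of the unit Frobenius ball of $\mathbb R^{d\times k}$, of size at most $(3N)^{dk}$. For $V\in\mathcal V$, let $P_n(V)$ project onto $\operatorname{range}(Z_nV)^\perp$, and define
$$\hat{\mathcal R}(V)=\operatorname{avg}\big(\|P_n(V)y_n\|^2-\operatorname{rank}P_n(V)\big).$$
This estimates the signal energy that $V$ fails to explain.

**Definition 2.** Let $\nu'=C_0k\sqrt{d\log(N/\delta)/N}$. A matrix $U\in\mathbb R^{d\times j}$ with $j\le k$ and $\|U\|_F\le1$ is a *candidate* if there are $\theta_1,\dots,\theta_N\in\mathbb R^j$ such that

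- (i) $\operatorname{avg}\|\theta_n\|^2\le2k$;
- (ii) $\operatorname{avg}\|Z_nA\theta_n\|^2\ge\frac\lambda2\|A\|_F^2$ for all $A\in\mathbb R^{d\times j}$;
- (iii) $\operatorname{avg}\|P_n(V)Z_nU\theta_n\|^2\le\hat{\mathcal R}(V)+\nu'$ for all $V\in\mathcal V$.

> **Algorithm 2: Covering from Offline Latent bandit Data (COLD)**
>
> 1. **Set** $\varepsilon=\sqrt{12\nu'/\lambda}$ and $\mathcal B=\{U\theta:\ U\text{ is a candidate},\ \|\theta\|\le\rho\}$.
> 2. **Choose** a maximal $7\rho\varepsilon$-separated subset $\mathcal F$ of $\mathcal B$. If $\mathcal B$ is empty or $7\rho\varepsilon\ge1$, take $\mathcal F=\{0\}$.
> 3. **Play** EXP4 on clipped rewards, with one expert for each $b\in\mathcal F$ who recommends $\arg\max_{\phi\in\Phi_t}\phi^\top b$.

The list is short because candidates can be compressed. By (ii), a wrong guess for a candidate is visibly wrong on some logged user. Correcting the guess on that user shrinks the error by a factor $1-c\lambda/k$. By (iii), the correction is described by an index and $2k$ numbers. So $\tilde O(k^2/\lambda)$ numbers describe the candidate.

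**Theorem 3 (Regret with Confounded Logs).** *For confounded logs under Assumption 1, with probability at least $1-\delta$,*
$$\log|\mathcal F|\le C\,\frac{k^2}\lambda\log^2N\qquad\text{and}\qquad\operatorname{dist}(\beta_\star,\mathcal F)\le7\rho\varepsilon.$$
*If $|\Phi_t|\le K$ for all $t$, then COLD with $\delta=1/T$ has*
$$\operatorname{Reg}_T=\tilde O\Big(k\sqrt{\frac{KT}\lambda}+\rho\sqrt{\frac k\lambda}\;T\Big(\frac dN\Big)^{1/4}\Big).$$

## 5 Lower Bounds

In each statement below, "regret at least $x$" means that for every learner there are action sets and an instance satisfying Assumption 1 on which $\operatorname{Reg}_T\ge x$. The first construction extends the first counterexample of Kausik et al.

**Theorem 4 (Dependent Logs).**

*(a) Let $\lambda\le1/2$, $\rho^2=k$, $d\ge k/\lambda$ and $T\ge(k/\lambda)^2$. For every $N$, regret is at least $ck\sqrt T/\lambda$. With two actions per round, it is at least $c\sqrt{kT/\lambda}$.*

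*(b) Let $k=\rho=1$, $\lambda=1/4$ and $d\ge3$. Regret is at least $c\min\{T,\ d\sqrt T,\ T(d/N)^{1/4}\}$.*

Part (b) shows that the $N^{-1/2}$ rate that Kausik et al. obtain for independent steps is lost under dependence.

**Theorem 5 (Confounded Logs).** *Let $\lambda\le1/48$, $2\le K\le2^{k/6}$, $d\ge Kk^2/\lambda$, $T\ge Kk^4/\lambda^2$ and $\rho=(k/\lambda)^{C\log K}$. For every $N$, regret with at most $K$ actions per round is at least*
$$\frac{c\,k}{\log K}\sqrt{\frac{KT}\lambda}.$$

The second term of Theorem 3 is negligible once $N$ is a large enough polynomial in $d,T,\rho,1/\lambda$, and further logs can be discarded. Since $\log\rho$ is polylogarithmic in Theorem 5, the two theorems match up to logarithmic factors in $k$, $K$, $\lambda$ and $T$ simultaneously.

## 6 Does Overlap Restore a Small Superspace?

One might blame the cost of large action sets on the weakness of (1), or on the large $\rho$ in Theorem 5. The next result rules out both explanations. It holds under overlap and with $\rho^2=k$, the smallest value possible at rank $k$.

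**Theorem 6 (Exponential Cost of Confounding).** *Let $\lambda\le1/48$, $k\ge2$, $\rho^2=k$ and $d\ge2^k$. For every $N$, over confounded instances with $\mathbb E[D\mid\beta]\succeq\lambda I$, regret is at least*

- *$c\,2^{k/2}\sqrt T$ when $T\ge8^k/\sqrt\lambda$;*
- *$c\,\lambda^{1/4}\,T^{1-7\sqrt\lambda}$ when $T\le2^{k-1}$.*

For example, $\lambda=1/784$ and $k=O(\log T)$ already force regret $\Omega(T^{3/4})$. With dependent logs and the same parameters, Theorem 2 gives $\tilde O(\sqrt T)$.

In the construction, each user is a signed flow from the root of a binary tree to one hidden leaf. The logs check flow conservation at every internal node. The checks always pass, so they reveal nothing about the leaf, yet together they cover every direction.

## 7 Discussion, Limitations and Further Work

Logs that cannot identify the latent subspace can still be valuable, and the two causes of non-identification have very different costs. Dependence multiplies the dimension by $1/\lambda$. Confounding can leave a set of small entropy whose linear span is exponentially large.

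Our results have several limitations. First, (1) forces $\lambda\le H/d$, so Theorem 2 reduces the dimension only when $H$ exceeds $k$, and by a factor of at most $H/k$. Second, we assume Gaussian noise of known variance, independent of the design. This excludes logging policies that react to realized rewards. Third, COLD is not computationally efficient. Finally, we have not determined the best dependence on $k,\lambda,\rho$ in the finite-sample terms, whether Theorem 5 holds with $\rho^2=O(k)$, or the exact confounded rate for unrestricted action sets.

## Appendix A Proofs for MOLD

### A.1 Concentration

We use three standard facts.

- **Bernstein** (Vershynin, 2018, Theorem 2.8.1). If $W_n$ are independent and centered with $\|W_n\|_{\psi_1}\le b_n$, then $|\sum W_n|\le C(\sqrt{u\sum b_n^2}+u\max b_n)$ with probability at least $1-2e^{-u}$.
- **Gaussian quadratic forms** (a consequence of Theorem 6.2.1 there). For $\xi\sim\mathcal N(0,I)$, we have $\|\xi^\top B\xi-\operatorname{tr}B\|_{\psi_1}\le C\|B\|_F$.
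- **Matrix Chernoff** (Tropp, 2012). If $W_n$ are i.i.d. $p\times p$ matrices with $0\preceq W_n\preceq bI$ and $\mathbb EW_n\succeq\lambda I$, then $\operatorname{avg}W_n\succeq\frac\lambda2I$ except with probability $pe^{-N\lambda/(8b)}$.

Theorem 1 is trivial if $\nu>1$ or $r\ge d$, so assume otherwise. Define
$$E_n=Y_n-Z_n\Sigma Z_n,\qquad G=\operatorname{avg}Z_nE_nZ_n,\qquad\|A\|_N^2=\operatorname{avg}\|Z_nAZ_n\|_F^2.$$
Note that $\|A\|_N\le\|A\|_F$.

**Lemma 1.** *With probability at least $1-\delta$, all of the following hold:*

- *(a) $\bar D\succeq\frac\lambda2I$;*
- *(b) $|\operatorname{avg}\operatorname{tr}E_n|\le\nu/2$;*
- *(c) $\|G\|_{\rm op}\le\nu$;*
- *(d) $|\langle G,A\rangle|\le\nu\|A\|_N+\nu^2$ for all symmetric $A$ with rank at most $2r$ and $\|A\|_F\le2$.*

*Proof.* Part (a) follows from matrix Chernoff, because $\nu\le1$ gives $N\lambda\ge C_0^2d\log(N/\delta)$.

Condition on the designs and put $m_n=Z_n\beta_n$. Since $\beta_n$ is independent of $X_n$, for every symmetric $B$,
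$$\langle E_n,B\rangle=(m_n^\top Bm_n-\mathbb E\,m_n^\top Bm_n)+2m_n^\top B\xi_n+(\xi_n^\top B\xi_n-\operatorname{tr}B).$$
As $\|m_n\|\le1$, this variable is centered with $\psi_1$-norm at most $C\|B\|_F$. Bernstein with $B=I$ gives (b). With $B=Z_nAZ_n$ for a fixed $A$, it gives
$$|\langle G,A\rangle|\le C\big(\|A\|_N\sqrt{u/N}+\|A\|_F\,u/N\big)\tag{2}$$
with probability at least $1-2e^{-u}$. Take $u=Cdr\log(N/\delta)$, which is at most $N$ when $C_0$ is large.

For (c), apply (2) to $A=vv^\top$ with $v$ in a $1/4$-net of the sphere of size at most $9^d$. The operator norm is at most twice the maximum over this net.

The matrices in (d) have a Frobenius $1/N$-net of log-size at most $Cdr\log N$ (Candès and Plan, 2011, Lemma 3.1). Apply (2) on this net. Moving from $A$ to its net point changes $\|A\|_N$ by at most $1/N$. By (c), it changes $\langle G,A\rangle$ by at most $\sqrt{4r}/N$. Both errors are absorbed in $\nu^2$. ∎

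### A.2 Every good fit has nearly low rank

For $S\succeq0$, let $\operatorname{tail}(S)$ be the sum of all but its $r$ largest eigenvalues. We work on the event of Lemma 1.

**Lemma 2.** *Every $S\in\mathcal S$ satisfies $\operatorname{tail}(S)\le\frac4\lambda\big(2\nu+\sqrt k\,\|S-\Sigma\|_N\big)$.*

*Proof.* Let $Q_n$ project onto $\operatorname{range}(Z_n\Sigma)$. Put
$$M=\operatorname{avg}Z_nQ_nZ_n,\qquad\Omega=\bar D-M=\operatorname{avg}Z_n(I-Q_n)Z_n\succeq0.$$
Since $\operatorname{tr}M\le k$, at most $r$ eigenvalues of $M$ exceed $\lambda/4$. By (a), at least $d-r$ eigenvalues of $\Omega$ are then at least $\lambda/4$. So $\Omega\succeq\frac\lambda4\Pi$ for a projector $\Pi$ of rank $d-r$, and therefore $\langle\Omega,S\rangle\ge\frac\lambda4\operatorname{tail}(S)$.

On the other hand, $\langle\Omega,\Sigma\rangle=0$. By (b), the definition of $\mathcal S$ and Cauchy–Schwarz,
$$\langle\Omega,S\rangle=\langle\bar D,S-\Sigma\rangle-\operatorname{avg}\langle Q_n,Z_n(S-\Sigma)Z_n\rangle\le2\nu+\sqrt k\,\|S-\Sigma\|_N.\qquad∎$$

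**Lemma 3.** *We have $\Sigma\in\mathcal C$, and $\operatorname{tail}(S)\le\eta$ for every $S\in\mathcal C$.*

*Proof.* By (b), $\Sigma\in\mathcal S$. For $S\in\mathcal S$, write $x=\|S-\Sigma\|_N$ and $S=S_1+S_2$, where $S_1$ is the part on the top $r$ eigenvectors. The Frobenius and nuclear norms of $S_2$ are at most $\operatorname{tail}(S)$. Apply (d) to $S_1-\Sigma$, apply (c) to $S_2$, and then use Lemma 2:
$$|\langle G,S-\Sigma\rangle|\le\nu x+\nu^2+2\nu\operatorname{tail}(S)\le9\zeta x+17\zeta^2.$$
Hence
$$\mathcal L(S)-\mathcal L(\Sigma)=x^2-2\langle G,S-\Sigma\rangle\ge x^2/2-196\zeta^2.$$
It follows that $\mathcal L(\Sigma)\le\hat\ell+196\zeta^2$, so $\Sigma\in\mathcal C$.

If $S\in\mathcal C$, then $\mathcal L(S)\le\mathcal L(\Sigma)+201\zeta^2$, so $x\le29\zeta$. Lemma 2 gives $\operatorname{tail}(S)\le8\nu/\lambda+116k\nu/\lambda^2\le\eta$. ∎

### A.3 Proof of Theorem 1

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\hat S$. Put $A=\hat S+\eta I$ and $t=1/(r+1)$. By Lemma 3, $\sum_js_j/(s_j+\eta)\le r+1$. Using $\log(1-x)\ge-2x$ on $[0,1/2]$, we get
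$$\log\det(A-t\hat S)\ge\log\det A-2.$$
We also have $0\prec A-t\hat S\preceq A$, and $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. Therefore
$$\log\det(A-t\hat S+t\Sigma)\ge\log\det A-2+\log\big(1+t\operatorname{tr}(A^{-1}\Sigma)\big).$$
Since $(1-t)\hat S+t\Sigma\in\mathcal C$, the left side is at most $\log\det A+1$. So $\operatorname{tr}(A^{-1}\Sigma)\le(e^3-1)/t\le20(r+1)$.

Let $\Pi_\perp$ project onto $\hat W^\perp$. As $s_j\le\eta$ for $j>r$, we have $\Pi_\perp\preceq2\eta A^{-1}$. Thus
$$\|\Pi_\perp\beta_\star\|^2\le\rho^2\operatorname{tr}(\Pi_\perp\Sigma)\le40\rho^2(r+1)\eta\le\Delta_{\rm off}^2.$$

For the running time, both programs are convex and bounded. The matrix $\Sigma$ satisfies the two data constraints with slack $\nu/2$ and $4\zeta^2$. Hence both feasible sets contain a ball of inverse-polynomial radius around $(1-2a)\Sigma+aI/d$, for an inverse-polynomial $a$. The ellipsoid method reaches the required accuracies in polynomial time, and we stop it at that budget in any case. ∎

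### A.4 Proof of Theorem 2

Take $\delta=1/T$, so that failure of Theorem 1 costs at most $2$. Let $\psi_t$ be the played feature projected onto $\hat W$, and let $V_t=I+\sum_{s<t}\psi_s\psi_s^\top$. Every mean reward is linear in the projected feature up to an error of at most $\Delta_{\rm off}$.

As in Zanette et al. (2020), the errors $b_s$ of the played actions satisfy
$$\Big\|\sum_{s<t}\psi_sb_s\Big\|_{V_t^{-1}}\le\Big(\sum_sb_s^2\Big)^{1/2}\le\Delta_{\rm off}\sqrt T.$$
By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$, the ridge estimate is therefore always within
$$\alpha=1+\sqrt{r\log(1+T)+2\log T}+\Delta_{\rm off}\sqrt T$$
of the projected parameter in the $V_t$-norm. By optimism and their elliptical potential bound (Lemma 11), LinUCB with radius $\alpha$ has regret at most $2\alpha\sqrt{2rT\log(1+T)}+2\Delta_{\rm off}T$ on this event. This proves the first claim.

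For $K$ actions, use the polynomial-time algorithm of Takemura et al. (2021). In dimension $r$, with action sets fixed in advance and misspecification $\Delta_{\rm off}$, its regret is $\tilde O(\sqrt{rT\log K}+\Delta_{\rm off}\sqrt r\,T)$. ∎

## Appendix B Proof of Theorem 3

If $7\rho\varepsilon\ge1$, all claims are trivial. Otherwise $N\ge C_0^2k^2d\rho^4\lambda^{-2}\log(N/\delta)$, which we use throughout.

**The truth is a candidate.** Write $\Sigma=U_\star U_\star^\top$ with $U_\star$ of full column rank, and put $\theta_n^\star=U_\star^\dagger\beta_n$. Then $\|U_\star\|_F\le1$, $\mathbb E[\theta_n^\star\theta_n^{\star\top}]=I$ and $\|\theta_n^\star\|\le\rho$.

Applying (1) to $AU_\star^\dagger$ shows that $\mathbb E[\theta_n^\star\theta_n^{\star\top}\otimes D_n]\succeq\lambda I$. So scalar and matrix Chernoff give (i) and (ii) with probability at least $1-\delta/2$.

Now condition on all $(X_n,\beta_n)$. Let $\mathcal R(V)=\operatorname{avg}\|P_n(V)Z_n\beta_n\|^2$ and $Q_n=I-P_n(V)$. Then
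$$\hat{\mathcal R}(V)-\mathcal R(V)=\operatorname{avg}(\|\xi_n\|^2-d)-\operatorname{avg}(\|Q_n\xi_n\|^2-\operatorname{rank}Q_n)+2\operatorname{avg}\langle P_n(V)Z_n\beta_n,\xi_n\rangle.$$
The three kinds of summand have $\psi_1$-norms at most $C\sqrt d$, $C\sqrt k$ and $C$. The first average does not depend on $V$, so we apply Bernstein to it with $u=\log(8/\delta)$. For the other two, we take $u=Cdk\log(N/\delta)$ and a union bound over $\mathcal V$. With probability at least $1-\delta/2$, this gives $\max_{\mathcal V}|\hat{\mathcal R}-\mathcal R|\le\nu'$, which implies (iii).

On these events $U_\star$ is a candidate. Since $\|U_\star^\dagger\beta_\star\|\le\rho$, we have $\beta_\star\in\mathcal B$. Maximality of $\mathcal F$ gives $\operatorname{dist}(\beta_\star,\mathcal F)\le7\rho\varepsilon$.

**All candidates nearly share the same local subspaces.** Choose $V_0\in\mathcal V$ within $1/N$ of $U_\star$, padded with zero columns. Then $\mathcal R(V_0)\le\rho^2/N^2\le\nu'$. Put $W_n=\operatorname{range}(Z_nV_0)$, which has dimension at most $k$. By (iii), every candidate satisfies
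$$\operatorname{avg}\operatorname{dist}(Z_nU\theta_n,W_n)^2\le3\nu'=\lambda\varepsilon^2/4.\tag{3}$$

**One correction step.** Fix a candidate $U$ and its vectors $\theta_n$. Let $A$ be a guess whose error $\Gamma=U-A$ satisfies $\varepsilon<\|\Gamma\|_F\le1$. For $\theta_n\ne0$, define

- $v_n=\theta_n/\|\theta_n\|$ and $g_n=Z_n\Gamma v_n$;
- $z_n$, the projection of $Z_nUv_n$ onto $W_n$, and $e_n=Z_nUv_n-z_n$.

By (ii) and (3),
$$\operatorname{avg}\|\theta_n\|^2(\|g_n\|^2-\|e_n\|^2)\ge\tfrac\lambda4\|\Gamma\|_F^2.$$
By (i), some $n$ therefore has $\|g_n\|^2-\|e_n\|^2\ge\frac\lambda{8k}\|\Gamma\|_F^2$. For this $n$, set
$$A^+=A+Z_n(z_n-Z_nAv_n)v_n^\top.\tag{4}$$
Since $z_n-Z_nAv_n=g_n-e_n$ and $\|Z_n\|_{\rm op}\le1$,
$$\begin{aligned}\|U-A^+\|_F^2&\le\|\Gamma\|_F^2-2\langle g_n,g_n-e_n\rangle+\|g_n-e_n\|^2\\&=\|\Gamma\|_F^2-\|g_n\|^2+\|e_n\|^2.\end{aligned}$$
Hence $\|U-A^+\|_F\le(1-\frac\lambda{16k})\|\Gamma\|_F$.

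**Counting.** Let $\kappa=\lambda\varepsilon/(192k)$. In (4), round $v_n$ to a fixed $\kappa$-net of the unit sphere, and $z_n$ to a fixed $\kappa$-net of the unit ball of $W_n$. As $\|A\|_F\le2$, this moves $A^+$ by at most $6\kappa$. The rounded step thus still shrinks the error by a factor $1-\frac\lambda{32k}$.

Starting from $A=0$, we reach error $\varepsilon$ within $\lceil\frac{32k}\lambda\log\frac1\varepsilon\rceil$ steps. Each step is one of at most $N(3/\kappa)^{2k}$ maps, and this collection of maps does not depend on $U$. Both $1/\varepsilon$ and $1/\kappa$ are polynomially bounded in $N$. So for each $j\le k$, the candidates with $j$ columns have an $\varepsilon$-cover of log-size at most $C(k^2/\lambda)\log^2N$.

Combine these covers with $\rho\varepsilon$-nets of $\{\|\theta\|\le\rho\}$, which have size at most $(3/\varepsilon)^k$. The result covers $\mathcal B$ by balls of radius $3\rho\varepsilon$. Each ball contains at most one point of $\mathcal F$, which proves the bound on $|\mathcal F|$.

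**Regret.** For rewards in $[0,1]$, EXP4 has expected regret at most $\sqrt{2TK\log|\mathcal F|}$ against each expert (Auer et al., 2002; Lattimore and Szepesvári, 2020, Theorem 18.1). We clip rewards at $\pm B$, where $B=1+\sqrt{2\log T}$, and rescale. Clipping changes each mean by at most $1/T$. The expert nearest to $\beta_\star$ loses at most $14\rho\varepsilon$ per round. Including the failure event,
$$\operatorname{Reg}_T\le CB\,k\sqrt{KT/\lambda}\,\log N+14\rho\varepsilon T+4.\qquad∎$$

## Appendix C Proofs of the Lower Bounds

Each construction may use fewer than $d$ coordinates. We append coordinates on which $\beta$ vanishes and which every trajectory observes once. This preserves coverage and overlap for $\lambda\le1/2$. Designs are padded with zero rows to a common length.

### C.1 Two standard testing lemmas

These are the arguments of Lattimore and Szepesvári (2020, Chapter 24) and Auer et al. (2002), with offline data included.

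**Lemma 4 (Hypercube).** *Let $s$ be uniform on $\{\pm1\}^p$, and let action $a\in\{\pm1\}^p$ have mean $\varepsilon\langle a,s\rangle/p$, where $\varepsilon\le p/\sqrt{8T}$. Suppose flipping any one sign changes the law of the logs by at most $1/4$ in KL divergence. Then the average regret is at least $\varepsilon T/2$.*

*Proof.* Flipping $s_i$ changes the law of the whole experiment by at most $1/4+2T\varepsilon^2/p^2\le1/2$ in KL divergence. By Pinsker's inequality, the total variation distance is at most $1/2$, so $\mathbb E[a_{t,i}s_i]\le1/2$. The regret is $\frac\varepsilon p\sum_{t,i}\mathbb E[1-a_{t,i}s_i]\ge\varepsilon T/2$. ∎

**Lemma 5 (Hidden Arms).** *Consider $n\le T$ contexts, each with $K\ge2$ arms and each shown $T_0=\lfloor T/n\rfloor$ times. In each context one arm has mean $\Delta$ above a known baseline shared by the other arms. These good arms are uniform, mutually independent, and independent of the logs. If $\Delta\le\frac12\sqrt{nK/T}$, the average regret is at least $\Delta T/8$.*

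*Proof.* Fix a context and the good arms elsewhere. Let $N_a$ count plays of arm $a$ in this context, and let $\mathbb E_0$ refer to the case where it has no good arm. Pinsker's inequality gives
$$\mathbb E_aN_a\le\mathbb E_0N_a+\tfrac12T_0\Delta\sqrt{\mathbb E_0N_a}.$$
The average over $a$ is at most $T_0/K+\frac12T_0\Delta\sqrt{T_0/K}\le3T_0/4$. The total regret is thus at least $n\Delta T_0/4\ge\Delta T/8$. ∎

### C.2 Proof of Theorem 4

**Part (a).** Let $m=\lfloor1/(2\lambda)\rfloor$ and $p=mk$. Split $s\in\{\pm1\}^p$ into blocks $s_1,\dots,s_m$ of length $k$. Draw $\theta$ uniformly from $\{\pm k^{-1/2}\}^k$ and set
$$\beta=m^{-1/2}(s_1\circ\theta,\dots,s_m\circ\theta),$$
where $\circ$ is the entrywise product. The design observes each coordinate of one independent, uniformly random block.

Then $\mathbb ED=I/(2m)\succeq\lambda I$. The matrix $k\Sigma$ is a projector, so $\rho^2=k$ is valid. The law of $s_b\circ\theta$ does not depend on $s$, so neither does the law of the logs. The latent subspace contains $s$.

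For unrestricted actions, take $\beta_\star=\varepsilon s/\sqrt p$ with $\varepsilon=p/\sqrt{8T}$ and features $\{\pm p^{-1/2}\}^p$. Lemma 4 gives regret at least $cp\sqrt T$.

For two actions, take $\beta_\star=\Delta s/2$ with $\Delta=\frac12\sqrt{2p/T}$, and offer $\pm e_i$ in context $i$. Lemma 5 gives regret at least $c\sqrt{pT}$. In both cases $\|\beta_\star\|\le1$ and $p\ge k/(4\lambda)$.

**Part (b).** Let $p=d-1$, and for $s\in\{\pm1\}^p$ put
$$\varepsilon=\min\big\{1,\ p/\sqrt{8T},\ (p/(32N))^{1/4}\big\},\qquad v=\varepsilon s/\sqrt p,\qquad\beta_\star=(\sqrt{1-\varepsilon^2},v).$$
Let $\beta=\pm\beta_\star$ with a fair sign. Independently, and with equal probability, the design observes either the first coordinate or all the others. Then $\mathbb ED=I/4$ and $\rho=1$.

Only the second design carries information about $s$. Its rewards have density $f_v(y)=e^{-\varepsilon^2/2}\cosh\langle v,y\rangle$ with respect to $\mathcal N(0,I_p)$. Under that Gaussian, $\mathbb E[f_vf_{v'}]=\cosh\langle v,v'\rangle$. If $v'$ differs from $v$ in one sign, then $f_{v'}\ge e^{-1/2}$ gives
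$$\mathrm{KL}\le\chi^2\le2e^{1/2}\big[\cosh\varepsilon^2-\cosh(\varepsilon^2(1-2/p))\big]\le8\varepsilon^4/p.$$
Over $N$ users the divergence is at most $1/4$. Lemma 4, with features $(0,a/\sqrt p)$, gives regret at least $\varepsilon T/2$. ∎

### C.3 Proof of Theorem 5

We hide about $k^2/(\lambda\log^2K)$ good arms in a single vector, and compute this vector by a layered program with at most $k$ intermediate vectors. These span the latent subspace. Each logged user verifies one step of the program without revealing its coefficients.

**Setup.** Let $L=\lfloor\log_2K\rfloor$, $q=\lfloor k/(6L)\rfloor$ and $m=\lfloor1/(32\lambda)\rfloor$. Let $E$ be the Euclidean space of real functions of
$$(b,i,j,a)\in[m]\times[q]\times[q]\times\{\pm1\}^L.$$
We call $b$ the *block*. The hidden parameter is a uniformly random table $s(b,i,j)\in\{\pm1\}^L$. Let $h_\ell\in E$ be the indicator that $a$ and $s(b,i,j)$ agree in their first $\ell$ bits. Thus $h_0\equiv1$, and $h_L$ marks one arm $a$ for each $(b,i,j)$.

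**The program.** Put $\chi_x(y)=2\cdot\mathbf 1\{y=x\}-1$ and $w_{\ell,x}=s_\ell(b,x,j)\,h_{\ell-1}$. Define labelled lists $\mathcal G_0=\{h_0\}$ and, for $1\le\ell\le L$,
$$\begin{aligned}\mathcal G_{2\ell-1}&=\{h_{\ell-1}\}\cup\{\chi_x(j)h_{\ell-1}:x\in[q]\},\\ \mathcal G_{2\ell}&=\{h_{\ell-1}\}\cup\{a_\ell w_{\ell,x},\ a_\ell\chi_x(i)w_{\ell,x}:x\in[q]\}.\end{aligned}$$
Each list has at most $3q$ members, and there are $1+L(3q+2)\le k$ members in total. We have the identities
$$h_\ell=\tfrac12h_{\ell-1}+\tfrac14\sum_x\big(a_\ell w_{\ell,x}+a_\ell\chi_x(i)w_{\ell,x}\big),\tag{5}$$
$$w_{\ell,x}=\tfrac12\sum_ys_\ell(b,x,y)\big(h_{\ell-1}+\chi_y(j)h_{\ell-1}\big)\quad\text{on block }b.$$
They give the following property for every $t\ge1$ and $u\in\mathcal G_t$.

> There is a $\pm1$-valued function $f_u$, determined by the label of $u$ and not by $s$, such that $u=f_u\,p_{u,b}$ on each block $b$. Here $p_{u,b}\in E$ is bounded by $1$ pointwise, and is a linear combination of $\mathcal G_{t-1}$ whose coefficients have $\ell_1$-norm at most $q$.

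Indeed, $p_{u,b}$ is either $h_{\ell-1}$ or the right side of the second identity with its coefficients frozen at block $b$.

**The logs.** The ambient space is $E^{2L+1}$, whose dimension is at most $Kk^2/\lambda$. Let $\iota_t$ embed $E$ as copy $t\in\{0,\dots,2L\}$. Set $\omega=1/(24mq^3)$ and $\kappa=(2\dim E)^{-1/2}$.

Draw a label $(t,u)$ with $u\in\mathcal G_t$, with probability proportional to $\omega^t$. Independently draw a uniform block $b$ and a uniform sign $\sigma$. Set
$$\beta=\kappa(\sigma\iota_tu+\iota_{t-1}p_{u,b}),\qquad J_\sigma=\{\iota_{t-1}x+\sigma\iota_t(f_ux):x\in E\text{ supported on block }b\}.$$
For $t=0$, omit the second term of $\beta$ and take $J_\sigma=\{0\}$. Then $\|\beta\|\le1$, and the latent subspace is spanned by the at most $k$ vectors $\iota_tu$.

Let $\Pi_b$ project onto block $b$ in all copies, and let $\Pi=\Pi_b-\Pi_{J_\sigma}$. The rows of $X$ are a fixed orthonormal basis of the range of $\Pi$, so $D=\Pi/2$.

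The design does not depend on $s$. For $t\ge1$ we have $\Pi_b\beta\in J_\sigma$, so $X\beta=0$. For $t=0$, $\beta$ does not depend on $s$. Hence the logs are independent of $s$.

**Coverage.** Since $f_u^2\equiv1$, the spaces $J_+$ and $J_-$ are orthogonal. So $\mathbb E_\sigma\Pi\succeq\Pi_b/2$ and $\mathbb E_{b,\sigma}\Pi\succeq I/(2m)$.

Fix a matrix $A$. Put $\alpha_u=\|A\iota_tu\|^2$ and $\gamma_u=\max_b\|A\iota_{t-1}p_{u,b}\|^2$, with $\gamma_u=0$ for $t=0$. Using $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$, we get
$$\mathbb E_{b,\sigma}\|\Pi A\beta\|^2\ge\kappa^2\Big(\frac{\alpha_u}{4m}-\gamma_u\Big),\qquad\mathbb E_{b,\sigma}\|A\beta\|^2\le\kappa^2(\alpha_u+\gamma_u).$$
The $\ell_1$ bound gives $\gamma_u\le q^2\sum_{u'\in\mathcal G_{t-1}}\alpha_{u'}$. Writing $\mathcal A=\sum_{t,u}\omega^t\alpha_u$, we obtain
$$\sum_{t,u}\omega^t\gamma_u\le3q^3\omega\mathcal A=\frac{\mathcal A}{8m}.$$
So, up to a common positive factor, $\mathbb E\|D^{1/2}A\beta\|^2\ge\mathcal A/(16m)$ and $\mathbb E\|A\beta\|^2\le2\mathcal A$. This proves (1) with constant $1/(32m)\ge\lambda$.

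**The online problem.** Let $n=mq^2$, $\Delta=\frac12\sqrt{n2^L/T}$ and $\beta_\star=\Delta\iota_{2L}h_L$. By (5), $\beta_\star$ lies in the latent subspace. The bound on $T$ gives $\|\beta_\star\|=\Delta\sqrt n\le1$.

To check $\rho$, note that each atom of the law of $\beta$ has probability at least $\rho_0^{-2}:=\omega^{2L}/(2mk)$. So each atom has $\Sigma^\dagger$-norm at most $\rho_0$. The same holds for $\kappa\iota_tu$, which is half the difference of two atoms. By (5), $\|\beta_\star\|_{\Sigma^\dagger}\le q\rho_0/\kappa\le(k/\lambda)^{C\log K}$.

In context $(b,i,j)$, offer the $2^L$ coordinate vectors $\iota_{2L}e_{(b,i,j,a)}$. Arm $s(b,i,j)$ has mean $\Delta$ and the others have mean $0$. Lemma 5 gives regret at least
$$\frac q{16}\sqrt{m2^LT}\ge\frac{ck}{\log K}\sqrt{\frac{KT}\lambda}.\qquad∎$$

### C.4 Proof of Theorem 6

**The logs.** Fix a depth $1\le L\le k-1$, and index coordinates by the nodes of a complete binary tree of depth $L$. The hidden parameter is a uniformly random leaf, with path $v_0,\dots,v_L$ from the root. Put $\gamma=1-\sqrt{12\lambda}\in[\frac12,1)$ and $c_0=\sqrt{1-\gamma^2}\ge\lambda^{1/4}$.

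Each user draws independent uniform signs $\sigma_v$ at all nodes, and has parameter
$$\beta=c_0\sum_{j=0}^L\gamma^j\sigma_{v_0}\cdots\sigma_{v_j}e_{v_j}.$$
The design has the row $e_{v_0}$ and, for each internal node $v$ with children $w,w'$, the row
$$\phi_v=(\gamma e_v-\sigma_we_w-\sigma_{w'}e_{w'})/\sqrt3.$$

Every internal node satisfies $\phi_v^\top\beta=0$. On the path the two nonzero terms cancel, and off the path all terms vanish. The remaining reward has mean $c_0\sigma_{v_0}$. So the logs are independent of the leaf.

The products $\sigma_{v_0}\cdots\sigma_{v_j}$ are independent uniform signs. Hence $\Sigma=c_0^2\sum_j\gamma^{2j}e_{v_j}e_{v_j}^\top$, $\|\beta\|\le1$ and $\|\beta\|_{\Sigma^\dagger}^2=L+1\le k$.

**Overlap.** Conditioning on $\beta$ fixes the signs on the path and leaves the others uniform. Split any vector $x$ into its parts $x_{\rm on}$ and $x_{\rm off}$, on and off the path. Averaging over the free signs gives
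$$3\,\mathbb E[\|Xx\|^2\mid\beta]\ge\|x_{\rm off}\|^2+x_{v_0}^2+\sum_{j=1}^L(x_{v_j}-\gamma\sigma_{v_j}x_{v_{j-1}})^2.$$
The last two terms equal $\|(I-\gamma J)x_{\rm on}\|^2$ for a signed shift $J$ of norm at most $1$. So the right side is at least $(1-\gamma)^2\|x\|^2=12\lambda\|x\|^2$.

By Cauchy–Schwarz, $(\phi_v^\top x)^2\le x_v^2+x_w^2+x_{w'}^2$. Each node appears in at most two rows, so $X^\top X\preceq2I$. Therefore $D\succeq X^\top X/3$, and $\mathbb E[D\mid\beta]\succeq\lambda I$.

**The online problem.** Offer the $2^L$ leaf coordinate vectors in every round. Take $\beta_\star=\Delta e_{v_L}$ with
$$\Delta=\min\Big\{c_0\gamma^L,\ \tfrac12\sqrt{2^L/T}\Big\}.$$
Then $\beta_\star\beta_\star^\top\preceq\Sigma$, and Lemma 5 with $n=1$ gives regret at least $\Delta T/8$.

If $T\ge8^k/\sqrt\lambda$, take $L=k-1$. The second term attains the minimum, so the regret is at least $\sqrt{2^{k-1}T}/16$.

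If $T\le2^{k-1}$, take $L=\lceil\log_2T\rceil$. Since $\log_2(1/\gamma)\le2(1-\gamma)\le7\sqrt\lambda$, we get
$$\Delta\ge c_0\gamma^L/2\ge\lambda^{1/4}T^{-7\sqrt\lambda}/4,$$
which gives the second bound. ∎
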